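# A POLYNOMIAL-TIME METHOD FOR EXIT PROBLEMS OF NON-REVERSIBLE AND KINETIC DIFFUSIONS WITH LOG-CONCAVE WELLS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Stochastic solvers for boundary value problems follow a diffusion until it leaves the domain. In a metastable system this takes a time exponential in the barrier height. We show that the wait can be avoided, in high dimension and without reversibility.

We consider elliptic and kinetic diffusions with Lipschitz drift and constant noise. The invariant density is given, and is comparable to a mixture of given smooth, strongly log-concave wells. The domain is the complement of finitely many rounded convex obstacles. We sample the exit time and exit position to accuracy ε at a cost polynomial in 1/ε, the dimension, the numbers of wells and obstacles, and the bounds on the data. This yields committors, including those of underdamped Langevin dynamics, and solutions of linear parabolic Dirichlet problems at a cost polylogarithmic in the horizon. The proof rests on a total variation bound for Markov state models that requires only mixing within each well. If the invariant density is withheld, exponentially many drift evaluations are necessary, even for a contractive drift.

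## 1 INTRODUCTION

Transition probabilities of molecular and other metastable systems solve boundary value problems in many variables. On a domain $\Omega\subset\mathbb R^d$, these take the form

$$(\partial_t+L)V=0\ \text{ in }\Omega\times[0,T),\qquad V(\cdot,T)=f,\qquad V=g\ \text{ on }\partial\Omega\times[0,T],\tag{1}$$

where $L$ is the generator of

$$\mathrm dX_t=b(X_t)\,\mathrm dt+\sigma\,\mathrm dW_t.\tag{2}$$

With $\tau$ the exit time from $\Omega$, we understand $V$ through the representation

$$V(x,0)=\mathbb E_x\big[f(X_T)\mathbf 1_{\tau>T}+g(X_\tau,\tau)\mathbf 1_{\tau\le T}\big].\tag{3}$$

The elliptic problem corresponds to $T=\infty$. Its main instance is the committor $\mathbb P_x(\tau_B<\tau_A)$ between two sets $A$ and $B$.

Formula (3) needs no grid, but a single sample takes time $\tau\wedge T$, which may be exponentially large. Anonymous (2026), extending the diffusion loss of Nüsken & Richter (2023), replaces the exit time by a prescribed window and places Brownian bridges across the barriers. For a chain of Gaussian wells, this gives committors whose error is nearly constant up to $d=100$.

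That method comes without a complexity guarantee, and a small residual cannot supply one by itself. Suppose $\bar\tau(x)=\mathbb E_x\tau$ solves $L\bar\tau=-1$ classically. Then $V+\bar\tau/\bar\tau(x_0)$ has the correct boundary values and error one at $x_0$. Yet along every path of duration $\ell$ in $\Omega$, its integrated residual is only $\ell/\bar\tau(x_0)$ in size.

We ask whether short windows placed across the barriers can provably replace the exit time, and for which drifts. For landscapes with log-concave wells, we show that they can whenever the drift preserves the given invariant density (Theorem 2.4). Neither detailed balance nor ellipticity is needed, so the result covers the underdamped dynamics used in molecular simulation. Without knowledge of the invariant density, no method can succeed in general (Theorem 2.6).

The main difficulty is that errors made in one window are repeated exponentially many times, and there is no spectral theorem with which to sum them. We charge each error to the entropy dissipated by the forward equation and to the quadratic variation of the backward solution. Both have polynomially bounded totals.

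### 1.1 Related work

**Metastability.** Sharp transition-time asymptotics are known for reversible diffusions (Bovier et al., 2004), non-reversible ones (Landim et al., 2019) and kinetic ones (Hérau et al., 2011). They describe a fixed landscape as the noise vanishes. Accelerated dynamics (Voter, 1997) targets the same regime. We know of no earlier bound for (3) that is polynomial in both dimension and barrier height on the class considered here. Exact simulation (Blanchet et al., 2026) and quantum rate estimation (Kharazi et al., 2026) address different costs.

**Markov state models.** Sarich et al. (2010) bound the long-time error of such models in $L^2$, using dominant eigenfunctions. Berglund (2023) obtains a uniform-in-time reduction at small noise. Our bound is non-asymptotic, holds in total variation, and includes the exit law. Applying Poincaré inequalities component by component follows Ge et al. (2018), who sample the equilibrium of mixtures. Pairing a forward with a backward energy estimate is inspired by bilinear embeddings (Dragičević & Volberg, 2006).

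**Rare events from short trajectories.** Shooting from a barrier goes back to the reactive flux method (Chandler, 1978). Our weights follow Karp & Luby (1983) and Menzl et al. (2016). The closest complexity result is by Cheng & Weare (2024). For finite chains satisfying connectivity conditions, they bound the relative asymptotic variance of temporal difference estimates polynomially in the number of states. They do not treat the reduction from a continuous state space. Repairing an estimated flow so that it is conserved is a device from directed graph sparsification (Cohen et al., 2017).

## 2 THE EXIT PROBLEM FROM SHORT WINDOWS

One parameter $\Lambda\ge d+2$ bounds all the data.

**Assumption 2.1** (Dynamics)**.** The drift is $\Lambda$-Lipschitz, $|b(0)|\le\Lambda$, and one of the following holds.

- *Elliptic case.* The matrix $\sigma$ is constant and invertible, with $\|\sigma^{\pm1}\|\le\Lambda$. We put $\mathsf q x=x$.
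- *Kinetic case.* We have $x=(q,p)$, $\mathrm dq=p\,\mathrm dt$ and $\mathrm dp=b_2(q,p)\,\mathrm dt+\sigma_2\,\mathrm dW$, where $\sigma_2$ is constant and $\|\sigma_2^{\pm1}\|\le\Lambda$. We put $\mathsf qx=q$.

**Assumption 2.2** (Wells)**.** The process has an invariant probability density $\pi\propto e^{-U}$, and for some $M\le\Lambda$,

$$\Lambda^{-1}\le e^{-U}\Big/\sum_{i=1}^Me^{-U_i}\le\Lambda .$$

Each $U_i$ is $\Lambda^{-1}$-strongly convex. The functions $U$ and $U_i$ have $\Lambda$-Lipschitz gradients, and their values and gradients at $0$ are bounded by $\Lambda$.

**Assumption 2.3** (Domain)**.** The complement of $\Omega$ is $O=\bigcup_{\alpha=1}^NO_\alpha$, with $0\le N\le\Lambda$ and

$$O_\alpha=\{x:\operatorname{dist}(\mathsf qx,K_\alpha)\le r\},\qquad r=1/\Lambda .$$

Each $K_\alpha$ is closed and convex, and meets the ball of radius $\Lambda$ about $0$. The starting point satisfies $|x_0|\le\Lambda$ and $\operatorname{dist}(\mathsf qx_0,K_\alpha)\ge2r$ for all $\alpha$.

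Balls, round cylinders and half-spaces are obstacles of this form. We count real arithmetic operations, elementary functions, Gaussian and uniform draws, and evaluations of $b$, $U$, $\nabla U$, $U_i$ and $\operatorname{dist}(\cdot,K_\alpha)$.

**Theorem 2.4** (Sampling the exit)**.** *Under Assumptions 2.1–2.3, let $T\ge1$ and $0<\varepsilon<1/2$. There is an algorithm of cost $\operatorname{poly}(\Lambda,\log T,1/\varepsilon)$ whose output can be coupled with the solution of (2) from $x_0$ so that, with probability at least $1-\varepsilon$:*

1. *if $\tau>T$, it reports no exit and returns $X_T$;*
2. *if $\tau\le T$, it returns $(\hat\tau,\hat X)\in[0,T]\times O$ with $|\hat\tau-\tau|+|\hat X-X_\tau|\le\varepsilon$.*

*If $N\ge1$, the same holds for $T=\infty$ at cost $\operatorname{poly}(\Lambda,1/\varepsilon)$.*

Averaging independent outputs gives the following.

**Corollary 2.5** (Boundary value problems)**.** *Under the same assumptions, let $f$ and $g$ be evaluable and bounded by one, with $f$ measurable and $g$ $\Lambda$-Lipschitz on $O\times[0,T]$. Then (3) can be computed at $x_0$ to additive error $\varepsilon$, with probability $0.9$, at a cost of the form given in Theorem 2.4. This includes the committor when $O=A\cup B$ and $\operatorname{dist}(A,B)\ge1/\Lambda$.*

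**Theorem 2.6** (Unknown invariant density)**.** *Let $d$ be large, $\sigma=\sqrt2I$, $A=\{x_1\le-d\}$ and $B=\{x_1\ge d\}$. Consider all drifts $b(x)=-x+\beta(x)$ with $\beta(0)=0$ and $\operatorname{Lip}\beta\le1/2$. Suppose a randomized algorithm sees only evaluations of $b$ and, for every such drift, finds $\mathbb P_0(\tau_B<\tau_A)$ to within $1/4$ with probability $2/3$. Then it needs at least $\frac13e^{(d-1)/8}$ evaluations in the worst case.*

The proofs are in Apps. C and D. We now describe the ingredients of Theorem 2.4.

### 2.1 Resampling within wells

Let $\chi_1,\dots,\chi_M\ge0$ sum to one. In our setting, $\chi_i=e^{-U_i}/\sum_je^{-U_j}$. Define

$$p_i=\pi(\chi_i)>0,\qquad \pi_i=\chi_i\pi/p_i,\qquad \mathcal V(u)=\sum_ip_i\operatorname{Var}_{\pi_i}(u).$$

To *resample* a point $x$ means to draw a label $i$ with probability $\chi_i(x)$ and replace $x$ by a draw from $\pi_i$. The *outcome* of a process is $(\tau,X_\tau)$ if $\tau\le T$, and $X_T$ otherwise.

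**Theorem 2.7** (Error of a Markov state model)**.** *Let $X$ be any Markov process with continuous paths and invariant probability $\pi$, and let $O$ be any closed set. Suppose that for some $\kappa\ge1$,*

$$\mathcal V(u)\le\kappa\,\mathbb E_\pi\big[(u(X_0)-v(X_1))^2\big]\qquad\text{for all }u,v\in L^2(\pi).\tag{4}$$

*Let $X_0\sim\mu$, $H=\mathrm{KL}(\mu\,|\,\pi)$, and let $T>\ell\ge1$ be integers. Draw $t_0$ uniformly from $\{1,\dots,\ell\}$ and resample the process at the times $t_k=t_0+k\ell<T$. This changes the law of the outcome, in total variation, by at most*

$$32\,\kappa\sqrt{(H+\log T+2)/\ell}.$$

**Proposition 2.8** (Local mixing)**.** *Under Assumptions 2.1 and 2.2, inequality (4) holds with $\kappa=\operatorname{poly}(\Lambda)$.*

Both are proved in App. B. A window of polynomial length therefore suffices, whatever the rates of transition between the wells.

### 2.2 Fluxes between wells

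The labels of the resampled process form a Markov chain. Give the obstacles the label $0$. For a path on $[0,\ell]$ and $i,j\ge1$, put

$$\Xi_{ij}=\chi_i(X_0)\chi_j(X_\ell)\mathbf 1_{\tau>\ell},\qquad \Xi_{i0}=\chi_i(X_0)\mathbf 1_{\tau\le\ell},\qquad \Xi_{0j}=\chi_j(X_\ell)\mathbf 1_{\tau\le\ell},$$

and set $\Xi_{00}=0$ and $C_{ij}=\mathbb E_\pi\Xi_{ij}$.

Call a real matrix a *circulation* if each row has the same sum as the corresponding column. Then $C$ is a circulation, with row sums $p_i$ for $i\ge1$. The label chain moves from $i$ to $j$ with probability $C_{ij}/p_i$ and stops at $0$. Its *record* over $n$ steps is the step and the well from which it is absorbed, or its final well if it survives.

The entries of $C$ may be exponentially small. We reach them by starting windows in the log-concave overlaps

$$\omega_{ij}=e^{-\max(U_i,U_j)}\quad(i\le j),\qquad \omega_i^\alpha=e^{-U_i-\lambda(\operatorname{dist}(\mathsf qx,K_\alpha)-r)_+},$$

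where $\lambda=\operatorname{poly}(\Lambda)$ is fixed in App. B.4. Let $\hat Z_\omega$ approximate $\int\omega$ within a factor of two, and define

$$\nu\propto\sum_\omega\omega/\hat Z_\omega,\qquad w=\nu/\pi,\qquad \bar w=\frac1{m+1}\sum_{l=0}^mw(X_{l\ell/m}),\qquad \mathbb Q=\bar w\,\mathbb P_\pi .$$

To sample $\mathbb Q$, choose $l$ uniformly and draw the anchor $X_{l\ell/m}\sim\nu$. Then run (2) forward from the anchor, and its time reversal backward.

The accuracy that we need is set by the conductances

$$\Gamma_{ij}=\pi\big(\min(\chi_i,\chi_j)\big),\qquad \Gamma_{i0}=\Gamma_{0i}=\pi(\chi_i\mathbf 1_O).$$

Take a maximum spanning tree on $\{0,\dots,M\}$, with weights $\hat Z_{\omega_{ij}}$ on $\{i,j\}$ and $\sum_\alpha\hat Z_{\omega_i^\alpha}$ on $\{i,0\}$. Let $\Gamma^*_{ij}$ be the smallest conductance on the tree path from $i$ to $j$. Put $\Gamma^*_{ii}=p_i$ for $i\ge1$, and $\Gamma^*_{00}=0$.

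**Proposition 2.9** (Estimating the fluxes)**.** *Under Assumptions 2.1–2.3, $C_{ij}\le\operatorname{poly}(\Lambda,\ell)\,\Gamma^*_{ij}$. Moreover, for $0<\delta<1$ there are $m,R\le\operatorname{poly}(\Lambda,\ell,1/\delta)$ with the following property. For every path functional $|\psi|\le1$, the average of $\Xi_{ij}\psi/\bar w$ over $R$ independent draws from $\mathbb Q$ differs from $\mathbb E_\pi[\Xi_{ij}\psi]$ by at most $\delta\Gamma^*_{ij}$ in $L^1$.*

**Proposition 2.10** (Stability of the label chain)**.** *Under the same assumptions, let $\hat C$ be a nonnegative circulation with $|\hat C_{ij}-C_{ij}|\le\delta\Gamma^*_{ij}$, where $(M+1)\delta\le1/2$. Normalize its rows to obtain a chain. From any well, the records of the two chains over $n\ge1$ steps differ in total variation by at most $\operatorname{poly}(\Lambda,\ell,\log n)\,\delta\log(n/\delta)$.*

For a tree edge $e$, let $S_e$ be the side of the tree that does not contain $0$.

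**Algorithm 1** (One sample of the outcome, for $T>\ell$)

1. Compute the $\hat Z_\omega$. Draw $R$ windows from $\mathbb Q$, and let $\tilde C_{ij}$ be the average of $\Xi_{ij}/\bar w$.
2. For each tree edge $e$, add flow along $e$ in the direction that balances the flow into and out of $S_e$. Call the result $\hat C$.
3. Draw $t_0$ and run (2) until then, starting from a narrow Gaussian around $x_0$. If the path exits, return its exit. Otherwise draw its label.
4. Draw the record of the $\hat C$-chain up to the last resampling time, using repeated squaring and bisection.
5. If the chain is absorbed from well $i$ in step $k$, select a stored window with probability proportional to $\Xi_{i0}/\bar w$. Return its exit, with the time shifted by $t_k$.
6. If the chain survives in well $i$, draw from $\pi_i$ and run (2) for the remaining time.

The algorithm uses $w$ only up to a constant factor, so it does not need the normalization of $\pi$.

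## 3 EXAMPLES

**A chain of Gaussian wells.** The committor problem of Anonymous (2026, Section 3.2) has cylindrical obstacles and $\pi\propto(\sum_iy_i)^\beta$, where the $y_i$ are weighted Gaussians of common width and $\beta=2/\sigma^2$. This is within a factor $M^{|\beta-1|}$ of $\sum_iy_i^\beta$. For fixed noise, width and obstacle radius, $\Lambda$ is polynomial in $d$, $M$, the norms of the centers and the logarithms of the weights. The exit time can be exponential in the squared spacing of the wells. Multiplying the drift by $I+J$, for any bounded antisymmetric $J$, destroys reversibility but preserves the assumptions.

**Underdamped Langevin dynamics.** The system $\mathrm dq=p\,\mathrm dt$, $\mathrm dp=-(\nabla U_0+\gamma p)\,\mathrm dt+\sqrt{2\gamma}\,\mathrm dW$ preserves $e^{-U_0(q)-|p|^2/2}$. If $U_0$ satisfies the conditions of Assumption 2.2, adding $|p|^2/2$ to each well puts us in the kinetic case. The cost is polynomial in $\gamma$ and $1/\gamma$.

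**Few collective variables.** Let $U$ obey the smoothness bounds of Assumption 2.2, and let $\Pi$ project onto the first $k$ coordinates. Suppose that

$$\nabla^2U\succeq\Lambda^{-1}I-\Lambda\Pi\,\mathbf 1_{\{|\Pi x|_\infty<\Lambda\}}.$$

Let $\phi$ range over $\frac\Lambda2(\Lambda\pm y)_+^2$ and $\frac\Lambda2(y-y')^2$, with $y'$ on a grid of spacing $\Lambda^{-1/2}$ in $[-\Lambda,\Lambda]$. Then $\sum_\phi e^{-\phi}$ lies between two positive constants, and each $U+\sum_{l\le k}\phi_l(x_l)$ is strongly convex. These wells satisfy Assumption 2.2 with parameter $\Lambda^{O(k)}$. The cost is thus polynomial for fixed $k$.

## 4 CONCLUSION

For log-concave wells and a given invariant density, the exit law of an elliptic or kinetic diffusion can be sampled using polynomially many windows of polynomial length. Reversibility plays no role, while knowledge of the invariant density cannot be dropped.

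Our windows are simulated, so the method is not simulation-free in the sense of Anonymous (2026). We treat linear equations and additive errors, have not optimized the exponents, and report no experiments.

## REFERENCES

Anonymous. A simulation-free diffusion-based method for solving nonlinear PDEs. Submitted to ICLR 2027, 2026.

N. Berglund. Reducing metastable continuous-space Markov chains to Markov chains on a finite set. arXiv:2303.12624, 2023.

J. Blanchet, J. Jin, and H. Liu. Exact simulation of multivariate diffusions and bridges. arXiv:2610.11330, 2026.

A. Bovier, M. Eckhoff, V. Gayrard, and M. Klein. Metastability in reversible diffusion processes I. *J. Eur. Math. Soc.*, 6, 2004.

H. J. Brascamp and E. H. Lieb. On extensions of the Brunn–Minkowski and Prékopa–Leindler theorems. *J. Funct. Anal.*, 22, 1976.

D. Chandler. Statistical mechanics of isomerization dynamics in liquids and the transition state approximation. *J. Chem. Phys.*, 68, 1978.

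X. Cheng and J. Weare. The surprising efficiency of temporal difference learning for rare event prediction. *NeurIPS*, 2024.

M. B. Cohen, J. Kelner, J. Peebles, R. Peng, A. B. Rao, A. Sidford, and A. Vladu. Almost-linear-time algorithms for Markov chains and new spectral primitives for directed graphs. *STOC*, 2017.

O. Dragičević and A. Volberg. Bellman functions and dimensionless estimates of Littlewood–Paley type. *J. Operator Theory*, 56, 2006.

R. Ge, H. Lee, and A. Risteski. Simulated tempering Langevin Monte Carlo II. arXiv:1812.00793, 2018.

A. Guillin and F.-Y. Wang. Degenerate Fokker–Planck equations: Bismut formula, gradient estimate and Harnack inequality. *J. Differential Equations*, 253, 2012.

U. G. Haussmann and É. Pardoux. Time reversal of diffusions. *Ann. Probab.*, 14, 1986.

F. Hérau, M. Hitrik, and J. Sjöstrand. Tunnel effect and symmetries for Kramers–Fokker–Planck type operators. *J. Inst. Math. Jussieu*, 10, 2011.

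R. Holley and D. Stroock. Logarithmic Sobolev inequalities and stochastic Ising models. *J. Stat. Phys.*, 46, 1987.

V. Jog. Reverse Euclidean and Gaussian isoperimetric inequalities for parallel sets with applications. *IEEE Trans. Inf. Theory*, 67, 2021.

R. M. Karp and M. Luby. Monte-Carlo algorithms for enumeration and reliability problems. *FOCS*, 1983.

T. Kharazi, A. M. Alkadri, K. K. Mandadapu, and K. B. Whaley. Provable quantum speedups for reaction-rate estimation in high-dimensional Fokker–Planck dynamics. arXiv:2601.15523, 2026.

Y. Kook and S. Vempala. Sampling and integration of logconcave functions by algorithmic diffusion. arXiv:2411.13462, 2024.

C. Landim, M. Mariani, and I. Seo. Dirichlet's and Thomson's principles for non-selfadjoint elliptic operators with application to non-reversible metastable diffusion processes. *Arch. Ration. Mech. Anal.*, 231, 2019.

L. Lovász and S. Vempala. Fast algorithms for logconcave functions: sampling, rounding, integration and optimization. *FOCS*, 2006.

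G. Menzl, A. Singraber, and C. Dellago. S-shooting: a Bennett–Chandler-like method for the computation of rate constants from committor trajectories. *Faraday Discuss.*, 195, 2016.

N. Nüsken and L. Richter. Interpolating between BSDEs and PINNs. *J. Mach. Learn.*, 2, 2023.

A. Prékopa. On logarithmic concave measures and functions. *Acta Sci. Math.*, 34, 1973.

M. Sarich, F. Noé, and C. Schütte. On the approximation quality of Markov state models. *Multiscale Model. Simul.*, 8, 2010.

A. F. Voter. Hyperdynamics: accelerated molecular dynamics of infrequent events. *Phys. Rev. Lett.*, 78, 1997.

## A SETTING AND NOTATION

We write $x\lesssim y$ for $x\le\operatorname{poly}(\Lambda)\,y$. All polynomials are universal. The stationary path law is $\mathbb P_\pi$, the transition semigroup is $P_t$, and $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ refer to $L^2(\pi)$. We use four published facts.

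**(F1)** A probability density proportional to $\phi\,e^{-U_i}$, with $\Lambda^{-1}\le\phi\le\Lambda$, satisfies the Poincaré inequality with constant $\Lambda^3$ (Brascamp & Lieb, 1976; Holley & Stroock, 1987). This applies to $\pi_i$.

**(F2)** The time reversal of the stationary solution of (2) solves (2) with drift $b^*=-b-\sigma\sigma^\top\nabla U$ (Haussmann & Pardoux, 1986).

**(F3)** Let $\Phi$ be $\Lambda^{-1}$-strongly convex with $|\nabla\Phi(x)|\lesssim1+|x|$ almost everywhere. At cost $\operatorname{poly}(\Lambda,1/\gamma)$, evaluations of $\Phi$ give a sample within total variation $\gamma$ of the law proportional to $e^{-\Phi}$. They also give $\int e^{-\Phi}$ to relative error $\gamma$, with probability $1-\gamma$ (Lovász & Vempala, 2006; see also Kook & Vempala, 2024, Theorems 1.6–1.8). This applies to every $\omega$. Rejection from $e^{-U_i}$ then samples $\pi_i$.

**(F4)** Marginals of log-concave functions are log-concave (Prékopa, 1973).

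Assumption 2.2 gives quadratic upper and lower bounds on $U$ and $U_i$. Hence $\pi$ has Gaussian tails. It also follows that $p_i$, $\Gamma_{ij}$ and, if $N\ge1$, $\Gamma_{i0}$ are at least $e^{-\operatorname{poly}(\Lambda)}$.

Stationarity, Gronwall's inequality on intervals of length at most $1/(2\Lambda)$, and a union bound give the following. For $B\ge1$ and $0<\delta<1$, outside an event of $\mathbb P_\pi$-probability $e^{-B}$,

$$\max_{t\le\ell}|X_t|\le\operatorname{poly}(\Lambda,\ell,B),\qquad \max_{s,t\le\ell,\ |t-s|\le h}|X_t-X_s|\le\delta,\tag{5}$$

provided $1/h\ge\operatorname{poly}(\Lambda,\ell,B,1/\delta)$.

## B PROOFS

### B.1 Dissipation in one step

A *step* consists of two random variables $Y,Y'$ with the same law $\pi$, and an event $E$ representing survival. Define

$$\mathcal D(u,v)=\mathbb E\big[(u(Y)-v(Y'))^2;E\big]+\mathbb E\big[u(Y)^2+v(Y')^2;E^c\big].$$

**Lemma B.1.** *Every step has the following properties.*

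1. $\mathcal D(u,v)\ge\frac12\mathbb E[(u(Y)-v(Y'))^2]$.
2. *If $|G|,|G'|\le1$, then*
$$\mathcal D(FG,F'G')\le2\mathcal D(F,F')+2\,\mathbb E\big[F(Y)^2(G(Y)-G'(Y'))^2;E\big].$$
3. *Let $\varrho_0$ be a probability density with respect to $\pi$, and $H=\pi(\varrho_0\log\varrho_0)$. Define $\varrho_{t+1}(Y')=\mathbb E[\varrho_t(Y)\mathbf 1_E\,|\,Y']$ and $F_t=\sqrt{\varrho_t}$. Then*
$$\sum_{t<n}\mathcal D(F_t,F_{t+1})\le H+\log n+2.$$

*Proof.* Item 1 is immediate. Item 2 follows from $FG-F'G'=F(G-G')+(F-F')G'$.

For item 3, let $\xi=\varrho_t(Y)\mathbf 1_E$ and $k_t=\mathbb E[\varrho_t(Y);E^c]$, so that $\sum_tk_t\le1$. We have

$$\mathcal D(F_t,F_{t+1})=\mathbb E\big[(\sqrt\xi-F_{t+1}(Y'))^2\big]+k_t.$$

Since $(\sqrt x-\sqrt y)^2\le x\log(x/y)-x+y$, the expectation is at most

$$\pi(\varrho_t\log\varrho_t)-\pi(\varrho_{t+1}\log\varrho_{t+1})-\mathbb E[(\varrho_t\log\varrho_t)(Y);E^c].$$

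The inequality $-x\log x\le x\log n+1/(en)$ bounds the last term by $k_t\log n+1/(en)$. Sum over $t$ and use $\pi(\varrho_n\log\varrho_n)\ge-1/e$. ∎

### B.2 Proof of Theorem 2.7

Let $\mathsf Ru=\sum_i\chi_i\,\pi_i(u)$ be the resampling kernel. If $Z\sim\pi$ is resampled to $Z'$, the pair is exchangeable, and $\mathcal V(u)=\frac12\mathbb E[(u(Z)-u(Z'))^2]$. With primes denoting evaluation at $Z'$,

$$(F^2-F'^2)(G-G')=2(F-F')(FG-F'G')-(F-F')^2(G+G').$$

The left side has expectation $2\langle F^2,(I-\mathsf R)G\rangle$. So for $|G|\le1$,

$$|\langle F^2,(\mathsf R-I)G\rangle|\le2\sqrt{\mathcal V(F)\mathcal V(FG)}+2\mathcal V(F).\tag{6}$$

Use the step $(X_0,X_1,\{\tau>1\})$ under $\mathbb P_\pi$, with $\varrho_0=\mathrm d\mu/\mathrm d\pi$. Then $\varrho_t$ is the density of the original process on survival. Put $a_t=\mathcal D(F_t,F_{t+1})$.

Fix $t_0$ and a function $\phi$ of the outcome with $|\phi|\le1$. Let $G_t^-(x)$ and $G_t^+(x)$ be the expected value of $\phi$ for the *resampled* process, started from $x$ at time $t$, before and after any resampling at that time. Thus $G_t^-=\mathsf RG_t^+$ at the times $t_k$, and $G_t^-=G_t^+$ at other times. At time $T$, $G_T^-$ is the terminal value of $\phi$. Moreover $G_t^+(x)=\mathbb E_x\Theta_t$, where

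$$\Theta_t=G_{t+1}^-(X_1)\mathbf 1_{\tau>1}+\phi(t+\tau,X_\tau)\mathbf 1_{\tau\le1}.$$

Let $\Delta$ be the mean of $\phi$ for the resampled process minus its mean for the original one. Since

$$\langle\varrho_t,G_t^+\rangle=\langle\varrho_{t+1},G_{t+1}^-\rangle+\mathbb E_\pi[\varrho_t(X_0)\phi(t+\tau,X_\tau);\tau\le1],$$

telescoping gives

$$\Delta=\sum_k\langle\varrho_{t_k},(\mathsf R-I)G^+_{t_k}\rangle.\tag{7}$$

Set $c_t=\mathbb E_\pi[\varrho_t(X_0)(\Theta_t-G_t^+(X_0))^2]$ and $\bar c=\sum_{t<T}c_t$. Telescoping the squares in the same way, and using $(\mathsf RG)^2\le\mathsf R(G^2)$, gives

$$\bar c\le1+\sum_k\langle\varrho_{t_k},(\mathsf R-I)(G^+_{t_k})^2\rangle.\tag{8}$$

Let $(G,G')$ be either $(G_t^+,G_{t+1}^-)$ or the pair of their squares. Inequality (4) and items 1 and 2 of Lemma B.1 yield

$$\mathcal V(F_t)\le2\kappa a_t,\qquad \mathcal V(F_tG)\le2\kappa\,\mathcal D(F_tG,F_{t+1}G')\le2\kappa(2a_t+8c_t).$$

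By (6), the summands of (7) and (8) at time $t$ are at most $10\kappa a_t+12\kappa\sqrt{a_tc_t}$ in absolute value. With $\bar a=\sum_ka_{t_k}$, it follows that

$$\max\{|\Delta|,\ \bar c-1\}\le10\kappa\bar a+12\kappa\sqrt{\bar a\bar c}.$$

If $\kappa^2\bar a\le10^{-3}$, this forces $\sqrt{\bar c}\le1.22$, and then $|\Delta|\le16\kappa\sqrt{\bar a}$. Otherwise $|\Delta|\le2\le64\kappa\sqrt{\bar a}$.

The numbers $a_t$ do not depend on $t_0$, and each $t$ is a resampling time with probability at most $1/\ell$. Item 3 of Lemma B.1 therefore gives $\mathbb E\bar a\le(H+\log T+2)/\ell$. Average over $t_0$, and recall that total variation is half the supremum over $\phi$. ∎

### B.3 Proof of Proposition 2.8

We use a coupling by change of measure, as in Guillin & Wang (2012). Given $x,x'$ and $s\le1$, choose a deterministic path $\theta$ with $\theta_0=x'-x$ and $\theta_s=0$. In the elliptic case take it linear. In the kinetic case take $\theta=(c,\dot c)$, with $c$ the cubic determined by these endpoint conditions.

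If $X$ starts from $x$, then $X+\theta$ solves (2) from $x'$ with the extra drift $\dot\theta_t+b(X_t)-b(X_t+\theta_t)$. This drift lies in the range of $\sigma$ and is bounded by $\operatorname{poly}(\Lambda,1/s)|x-x'|$. Girsanov's theorem gives

$$\chi^2\big(P_s(x',\cdot)\,\big|\,P_s(x,\cdot)\big)\le\exp\big(\operatorname{poly}(\Lambda,1/s)|x-x'|^2\big)-1.\tag{9}$$

By Cauchy–Schwarz, $P_1v$ is Lipschitz for bounded $v$, and $|\nabla P_1v(x)|^2\lesssim\operatorname{Var}_xv(X_1)$ almost everywhere. Since $\sum_ip_i\pi_i=\pi$, fact (F1) yields

$$\mathcal V(u)\le2\|u-P_1v\|^2+2\mathcal V(P_1v)\lesssim\|u-P_1v\|^2+\mathbb E_\pi\operatorname{Var}(v(X_1)\,|\,X_0).$$

The right side equals $\mathbb E_\pi[(u(X_0)-v(X_1))^2]$. Approximation extends the bound to $v\in L^2(\pi)$. ∎

### B.4 Proof of Proposition 2.9

**Step 1: the overlaps measure the conductances.** By (F4), the function

$$v(t)=\int_{\operatorname{dist}(\mathsf qx,K_\alpha)\le t}e^{-U_i}\,\mathrm dx$$

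is log-concave for $t>0$. Both $|\log v(r/2)|$ and $|\log v(r)|$ are at most $\operatorname{poly}(\Lambda)$. We may therefore fix $\lambda=\operatorname{poly}(\Lambda)$ so that $v(r+t)\le v(r)e^{\lambda t/2}$ for $t\ge0$. Then

$$v(r)\le\int\omega_i^\alpha=\int_0^\infty\lambda e^{-\lambda t}v(r+t)\,\mathrm dt\le2v(r).$$

Also, $\chi_ie^{-U}$ is within a factor $\Lambda$ of $e^{-U_i}$. Hence the tree weights agree with $\Gamma$ up to a common normalization and factors $\operatorname{poly}(\Lambda)$. The definition of $\nu$ then gives the pointwise bounds

$$\min(\chi_i,\chi_j)\lesssim\Gamma_{ij}\,w,\qquad\chi_i\mathbf 1_O\lesssim\Gamma_{i0}\,w,\qquad\chi_i\lesssim p_i\,w.\tag{10}$$

Because the tree is maximal, every pair $\{i,j\}$ separated by $S_e$ has $\Gamma_{ij}\lesssim\Gamma_e$. Write $S=S_e$ and $\chi_S=\sum_{i\in S}\chi_i$. Summing (10) over the separated pairs gives

$$\zeta_S:=\chi_S(1-\chi_S)+\chi_S\mathbf 1_O\lesssim\Gamma_e\,w.\tag{11}$$

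**Step 2: every transition passes through an overlap.** Let $i\ne j$, and let $e$ be an edge of smallest conductance on their tree path. We claim that $\Xi_{ij}\le4\sup_{t\le\ell}\zeta_S(X_t)$ for every continuous path.

Reversing the path if necessary, assume $i\in S$ and $j\notin S$. Then $\Xi_{ij}\le\chi_S(X_0)\le1$. There are three cases.

- If $\chi_S(X_0)\le1/2$, then $\zeta_S(X_0)\ge\Xi_{ij}/2$.
- If $\chi_S(X_t)=1/2$ for some $t$, then $\zeta_S(X_t)\ge1/4$.
- Otherwise $\chi_S>1/2$ along the whole path. For $j\ge1$, we have $\Xi_{ij}\le1-\chi_S(X_\ell)\le2\zeta_S(X_\ell)$. For $j=0$, either $\Xi_{ij}=0$ or $\zeta_S(X_\tau)\ge1/2$.

This proves the claim. With (11), and with the last bound of (10) when $i=j$,

$$\Xi_{ij}\lesssim\Gamma^*_{ij}\max_{t\le\ell}w(X_t).\tag{12}$$

**Step 3: the estimator.** If $\Gamma^*_{ij}=0$, then $\Xi_{ij}=0$. Otherwise $\Gamma^*_{ij}\ge e^{-\operatorname{poly}(\Lambda)}$.

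We have $|\nabla\log w(x)|\lesssim1+|x|$. By (5), there are $m=\operatorname{poly}(\Lambda,\ell,1/\delta)$ and an event $\mathcal G$ such that $\mathbb P_\pi(\mathcal G^c)\le\delta\Gamma^*_{ij}/4$ and $\max_tw(X_t)\le3(m+1)\bar w$ on $\mathcal G$.

The variable $\Xi_{ij}\psi/\bar w$ has $\mathbb Q$-mean $\mathbb E_\pi[\Xi_{ij}\psi]$. On $\mathcal G$ it is bounded by $\operatorname{poly}(\Lambda)\,m\,\Gamma^*_{ij}$, by (12). Its part on $\mathcal G^c$ has $L^1(\mathbb Q)$ norm at most $\mathbb P_\pi(\mathcal G^c)$. The $L^1$ error of the average is thus at most

$$\big(\operatorname{poly}(\Lambda)\,m/\sqrt R+\delta/2\big)\Gamma^*_{ij},$$

which proves the second assertion. The same two bounds, with $\psi=1$ and $\delta=1/2$, prove the first. ∎

### B.5 Proof of Proposition 2.10

In this subsection, all functions on $\{0,\dots,M\}$ vanish at $0$. Put

$$\mathcal N(u)=\sum_{0\le i<j\le M}\Gamma_{ij}(u(i)-u(j))^2.$$

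Cauchy–Schwarz along the tree path gives

$$\Gamma^*_{ij}(u(i)-u(j))^2\le M\,\mathcal N(u).\tag{13}$$

**Lemma B.2** (Circulations)**.** *If $D$ is a circulation with $|D_{ij}|\le\Gamma^*_{ij}$, and $|G|\le1$, then*

$$\Big|\sum_{i,j}D_{ij}F(i)^2\big(G(j)-G(i)\big)\Big|\lesssim\mathcal N(F)+\mathcal N(FG).$$

*Proof.* Write $\nabla u=u(j)-u(i)$ and $\mathcal B(u,v)=\sum_{i,j}D_{ij}u(i)\nabla v$. Since $D$ is a circulation, we also have $\mathcal B(u,v)=-\sum_{i,j}D_{ij}v(j)\nabla u$.

At most $2M^2$ ordered pairs are separated by $S_e$, and each has $\Gamma^*_{ij}\le\Gamma_e$. The two expressions for $\mathcal B$ therefore give

$$|\mathcal B(\mathbf 1_{S_e},\mathbf 1_{S_{e'}})|\le2M^2\min(\Gamma_e,\Gamma_{e'})\le2M^2\sqrt{\Gamma_e\Gamma_{e'}}.$$

Expand $u$ and $v$ in the indicators $\mathbf 1_{S_e}$. The coefficients are their increments along the tree edges, so $|\mathcal B(u,v)|\le2M^3\sqrt{\mathcal N(u)\mathcal N(v)}$.

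Finally, with $v=FG$,

$$F(i)^2\nabla G=F(i)\nabla v-v(i)\nabla F-\nabla F\,\nabla v+G(j)(\nabla F)^2 .$$

Bound the first two terms through $\mathcal B$, and the last two by (13). ∎

A nonnegative circulation $C$ defines a step, after normalization. On $E$, the pair $(Y,Y')$ has weights $C_{ij}$ with $i,j\ge1$. On $E^c$, its marginals have weights $C_{i0}$ and $C_{0j}$. Up to that normalization, the form of this step is

$$\mathcal D_C(u,v)=\sum_{i,j}C_{ij}(u(i)-v(j))^2.$$

For the true flux matrix,

$$\mathcal N(u)+\mathcal N(v)\le5M\,\mathcal D_C(u,v).\tag{14}$$

To see this, draw labels $I$ and $I'$ of $X_0$ and $X_\ell$, independently given the path. By item 1 of Lemma B.1,

$$2\mathcal D_C(u,v)\ge\mathbb E\operatorname{Var}(u(I)\,|\,X_0)+\mathbb E\operatorname{Var}(v(I')\,|\,X_\ell).$$

Pointwise, $\sum_{1\le i<j}\min(\chi_i,\chi_j)(u(i)-u(j))^2\le2M\operatorname{Var}(u(I)\,|\,X_0)$, and likewise for $v$. The terms of $\mathcal N$ involving $0$ are covered by $C_{i0},C_{0i}\ge\Gamma_{i0}$. This proves (14).

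For the rest of the proof, $\mathsf P$ denotes $\operatorname{poly}(\Lambda,\ell,\log n)$.

**Step 1: energy along an interpolation.** Let $D=\hat C-C$ and $C^s=C+sD$ for $0\le s<1$. Write $\hat p$ and $p^s$ for the row sums. Since $\Gamma^*_{ij}\le p_i$,

$$|\hat p_i-p_i|\le(M+1)\delta p_i\le p_i/2.$$

Moreover $(1-s)C\le C^s\le\mathsf P\,\Gamma^*$ entrywise.

For the $C^s$-chain, let $\varrho_k(i)$ be the probability of being in well $i$ after $k$ steps, divided by $p_i^s$. Put $F_k=\sqrt{\varrho_k}$. For a function $|\phi|\le1$ of the record, let $G_k(i)$ be its expected value starting from well $i$ at step $k$. We claim that

$$\sum_{k<n}\big(\mathcal N(F_k)+\mathcal N(F_kG_{k+1})\big)\le\frac{\mathsf P}{1-s}.\tag{15}$$

The initial entropy is at most $\log(3/\min_ip_i)\le\mathsf P$. So item 3 of Lemma B.1 gives $\sum_k\mathcal D_{C^s}(F_k,F_{k+1})\le\mathsf P$. By (14) and $(1-s)C\le C^s$, this bounds the first sum in (15).

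For the second sum, (14) and item 2 of Lemma B.1 give

$$\mathcal N(F_kG_{k+1})\le10M\Big(\mathcal D_C(F_k,F_k)+\sum_{i,j\ge1}C_{ij}\varrho_k(i)\big(G_k(i)-G_{k+1}(j)\big)^2\Big).$$

The first term in parentheses is at most $\mathsf P\,\mathcal N(F_k)$, by (13). In the second, replace $C$ by $C^s/(1-s)$. Its sum over $k$ is then at most $1/(1-s)$ times the expected quadratic variation of a martingale bounded by one. This proves (15).

**Step 2: regularity in time.** Fix $k<n$ and a function $|\psi|\le1$ on the wells. Let $\Pi$ be the transition matrix of the $C^s$-chain between wells, and put $G_l=\Pi^{k+1-l}\psi$. For every $l\in\{0,\dots,k\}$,

$$\sum_ip_i^s(\varrho_{k+1}-\varrho_k)(i)\,\psi(i)=\sum_{i,j}C^s_{ij}\varrho_l(i)\big(G_{l+1}(j)-G_{l+1}(i)\big).$$

Average over $l$. Apply Lemma B.2 to $C^s/\mathsf P$, and then (15) with horizon $k+1$. Taking the supremum over $\psi$ gives

$$\sum_ip_i^s\,|\varrho_{k+1}(i)-\varrho_k(i)|\le\frac{\mathsf P}{(1-s)(k+1)}.\tag{16}$$

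**Step 3: differentiation.** Return to a general $\phi$, and write $\phi(k,i)$ for its value on absorption from well $i$ in step $k$. The backward recursion is

$$p_i^s\big(G_k(i)-G_{k+1}(i)\big)=\sum_jC^s_{ij}\big(G_{k+1}(j)-G_{k+1}(i)\big)+C^s_{i0}\,\phi(k,i).$$

The derivative in $s$ of the mean of $\phi$ is therefore

$$\sum_{k<n}\sum_{i\ge1}\varrho_k(i)\Big[\sum_jD_{ij}\big(G_{k+1}(j)-G_{k+1}(i)\big)+D_{i0}\,\phi(k,i)-(\hat p_i-p_i)\big(G_k(i)-G_{k+1}(i)\big)\Big].$$

Each of the three terms contributes at most $\delta\mathsf P/(1-s)$ in absolute value. For the first, use Lemma B.2 and (15). For the second, use (13) and (15). For the third, sum by parts in $k$ and use (16).

The derivative is also at most $O(n)$, because each row of the transition matrix changes at a bounded rate in $\ell^1$. Integrate the first bound over $[0,1-\delta/n]$ and the second over the remaining interval. ∎

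## C NUMERICAL ASPECTS

### C.1 Simulating one window

**Lemma C.1.** *Let $B\ge1$, and let $\nu'\le e^B\pi$ be a probability density with $\int|\nabla\nu'|\le B$. Consider the path on $[0,\ell]$ obtained by running (2) forward, and its reversal backward, from an anchor with law $\nu'$ at a grid time $l\ell/m$. Given the anchor, a computation of cost $\operatorname{poly}(\Lambda,\ell,m,B,1/\gamma)$ can be coupled with this path so that, with probability $1-\gamma$, it returns:*

- *the values at the grid times and the indicator of $\{\tau\le\ell\}$;*
- *if $\tau\le\ell$, a point of $[0,\ell]\times O$ within $\gamma$ of $(\tau,X_\tau)$.*

*Proof.* Here $\mathsf P=\operatorname{poly}(\Lambda,\ell,B)$. The path law is at most $e^B\mathbb P_\pi$. Hence (5) applies to it, and $\mathbb E|X_t|^2\le\mathsf P$.

Freeze the drift on steps of length $h$, using (F2) for the backward part. In the kinetic case, freeze only the momentum drift and integrate the position exactly. This scheme has Gaussian steps. By Girsanov's theorem, the relative entropy of the true path law with respect to it is at most $\mathsf Ph$. The two paths can thus be made equal with probability $1-\sqrt{\mathsf Ph}$.

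It remains to detect exits from the values on the $h$-grid. Let $K=\bigcup_\alpha K_\alpha$ and $\Psi_s=\min_{t\le s}\operatorname{dist}(\mathsf qX_t,K)$, so that $\{\tau\le s\}=\{\Psi_s\le r\}$. We claim that for $\delta\le r/2$,

$$\mathbb P(|\Psi_s-r|\le\delta)\le\mathsf P\sqrt\delta.\tag{17}$$

Translate the $\mathsf q$-coordinates of the whole path by an independent $\theta\sim\mathcal N(0,\delta I)$, whose density we call $\varphi$. Given $\theta$, the anchor law changes by at most $B|\theta|$ in total variation. The drifts change by at most $\mathsf P|\theta|$, within the range of $\sigma$. So the path law changes by at most $\mathsf P\sqrt\delta$ in total variation.

For a fixed path, the translated $\Psi_s$ equals $\rho(\theta)$, the distance from $\theta$ to a closed set. We bound the Gaussian measure of its level shell directly (compare Jog, 2021). In the sense of distributions $\Delta(\rho^2/2)\le d$, and $|\nabla\rho|=1$ almost everywhere on $\{\rho>0\}$. Testing against $\varphi\min\{2\delta,(r+\delta-\rho)_+\}$ gives

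$$(r-\delta)\int_{|\rho-r|\le\delta}\varphi\le2\delta\Big(d+(r+\delta)\sqrt{d/\delta}\Big).$$

This proves (17).

Choose a coarse grid so that, by (5), both time and position vary by at most $\gamma/2$ in each cell, with high probability. Next choose $\delta$ so that the event in (17) is unlikely to occur at any coarse grid time. Finally choose $h$, refining both grids, so that the path moves by at most $\delta$ in each step, with high probability.

On these events, for each coarse time $s$, we have $\tau\le s$ exactly when some $h$-grid point up to time $s$ lies in $O$. The first such point therefore lies in the same coarse cell as $\tau$. All three step sizes are inverse polynomial. ∎

### C.2 Proof of Theorem 2.4

We bound the failure probability by $O(\varepsilon)$, which suffices. Taking $T/\lceil T\rceil\in[1/2,1]$ as the unit of time changes only constants, so let $T$ be an integer.

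**Initial law.** Choose an inverse polynomial time $s\le1/2$ such that, from within distance $r/4$ of $x_0$, the process avoids $O$ until time $s$ with probability $1-\varepsilon$. Let $\mu=\mathcal N(x_0,\varsigma^2I)$, with $1/\varsigma$ a sufficiently large polynomial in $\Lambda$ and $1/\varepsilon$. By (9), the processes started from $x_0$ and from $\mu$ can be coupled to coincide after time $s$, with probability $1-O(\varepsilon)$. We may therefore start from $\mu$. It satisfies $\log\|\mathrm d\mu/\mathrm d\pi\|_\infty\le\operatorname{poly}(\Lambda,1/\varepsilon)$.

**Resampling.** By Theorem 2.7 and Proposition 2.8, some $\ell=\operatorname{poly}(\Lambda,\log T,1/\varepsilon)$ makes the resampling error at most $\varepsilon$. If $T\le\ell$, apply Lemma C.1 directly. Otherwise run Algorithm 1.

Below, $\mathsf P=\operatorname{poly}(\Lambda,\log T,1/\varepsilon)$. We first assume that all windows and all draws from $\nu$ and $\pi_i$ are exact.

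**The estimated chain.** Apply Proposition 2.9 with $\delta^2$ in place of $\delta$. By Markov's inequality, with probability at least $1-(M+1)^2\delta$, all entries satisfy $|\tilde C_{ij}-C_{ij}|\le\delta\Gamma^*_{ij}$. Since $C$ is a circulation, the imbalance of $\tilde C$ across $S_e$ is then at most $2M^2\delta\Gamma_e$.

Each tree edge crosses only its own cut. Step 2 of the algorithm therefore balances all the sets $S_e$, whose indicators span the functions vanishing at $0$. So $\hat C$ is a nonnegative circulation, with

$$|\hat C_{ij}-C_{ij}|\le3M^2\delta\,\Gamma^*_{ij}.$$

By Proposition 2.10, replacing the $\hat C$-chain by the true chain costs at most $\mathsf P\delta\log(1/\delta)$ in total variation.

**The stored exits.** Fix a function $|\phi|\le1$ of the outcome, and condition on $t_0$ and the first label. The true chain is absorbed from well $i$ in step $k$ with probability $\varrho_k(i)C_{i0}$.

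Given this event, the correct mean of $\phi$ is $\mathbb E_\pi[\Xi_{i0}\psi]/C_{i0}$, where $\psi=\phi(t_k+\tau,X_\tau)$. Step 5 uses the ratio of the corresponding empirical averages, with an arbitrary output if all weights vanish. Both ratios lie in $[-1,1]$. By Proposition 2.9, they differ in $L^1$ by at most $2\delta\Gamma^*_{i0}/C_{i0}$. The total error is at most

$$2\delta\sum_{k,i}\varrho_k(i)\,\Gamma^*_{i0}\le\mathsf P\delta,$$

by (13) and (15) at $s=0$. This holds for every fixed $\phi$, so it bounds the total variation error of the unconditional output law. An inverse polynomial $\delta$ makes all these errors $O(\varepsilon)$, and fixes $m,R\le\mathsf P$.

**Implementation.** The estimates above hold uniformly over the admissible values of $\hat Z_\omega$. Compute these to relative error $\gamma$ by (F3). Choosing $\omega$ uniformly and sampling from it then realizes $\nu$ within total variation $O(\gamma)$.

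Each of $\mu$, $\nu$ and $\pi_i$ satisfies the hypotheses of Lemma C.1 with $B\le\mathsf P$, and at most $R+2$ windows are needed. An inverse polynomial $\gamma\le\varepsilon$ therefore couples the implemented algorithm with the exact one, with probability $1-\varepsilon$. Under this coupling, the weights and records agree and the exits differ by at most $\gamma$. Step 4 costs $\operatorname{poly}(M,\log T)$. Gluing the couplings proves the theorem for finite $T$.

**Infinite horizon.** Let $N\ge1$, and use the step and densities of App. B.2. Then

$$\|\varrho_t\|^2-\|\varrho_{t+1}\|^2=\mathcal D(\varrho_t,\varrho_{t+1})\ge\max\big\{\mathcal V(\varrho_t)/(2\kappa),\ \pi(\varrho_t^2\mathbf 1_O)\big\}.$$

For any $u$, we have $\pi_i(O)\,\pi_i(u)^2\le2\pi_i(u^2\mathbf 1_O)+2\operatorname{Var}_{\pi_i}u$. Since $\pi_i(O)\ge e^{-\operatorname{poly}(\Lambda)}$, it follows that

$$\|u\|^2\le e^{\operatorname{poly}(\Lambda)}\big(\mathcal V(u)+\pi(u^2\mathbf 1_O)\big).$$

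Thus $\|\varrho_t\|^2$ contracts by a factor $1-e^{-\operatorname{poly}(\Lambda)}$ per step. Because $\mathbb P_\mu(\tau>T)\le\|\varrho_T\|$, some $T$ with $\log T=\operatorname{poly}(\Lambda,1/\varepsilon)$ makes this probability at most $\varepsilon$. Apply the finite-horizon result with that $T$. ∎

## D PROOF OF THEOREM 2.6

We use the standard device of a hidden direction. Write $x=(x_1,y)$. For a unit vector $\theta\in\mathbb R^{d-1}$, define

$$\beta^\pm(x)=\pm\tfrac14\big(\theta\cdot y-|y|/2\big)_+\,e_1 .$$

Both maps are $3/8$-Lipschitz. We first show that the committor at $0$ tends to one for $\beta^+$ as $d\to\infty$. By reflection, it tends to zero for $\beta^-$.

Write the solution as $(X^1,Y)$, where $Y$ is an Ornstein–Uhlenbeck process. Let $\eta=\theta\cdot Y$, and let $Y^\perp$ be the part of $Y$ orthogonal to $\theta$. Let $\xi$ be the first coordinate of the unperturbed process, driven by the same noise. Since $(\theta\cdot y-|y|/2)_+\ge(\theta\cdot y-|y^\perp|)/2$, we have $X^1_t\ge\max(\xi_t,\,Z_t-D_t)$, where

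$$Z_t=\xi_t+\frac18\int_0^te^{-(t-s)}\eta_s\,\mathrm ds,\qquad D_t=\frac18\int_0^te^{-(t-s)}|Y_s^\perp|\,\mathrm ds.$$

The pair $(Z,\eta)$ is a stable linear Gaussian Markov process, independent of $D$. The stationary variance of $Z$ is $129/128$, and $\mathbb ED_t\le\sqrt d/8$.

Consider the times $s_l=ld$ for $l\le n=\lceil e^{0.498d^2}\rceil$. With probability tending to one, the following three events hold.

- The process $\xi$ stays above $-d$ until $s_n$. Indeed, each unit interval fails with probability at most $e^{-(1/2-o(1))d^2}$.
- We have $|Z_{s_l}|,|\eta_{s_l}|\le2d$ for all $l\le n$, by a union bound.
- At least $n/2$ indices satisfy $D_{s_l}\le d^{3/4}$, by Markov's inequality.

Given a state with $|Z|,|\eta|\le2d$, the value of $Z$ a time $d$ later is Gaussian, with mean $o(1)$ and variance $129/128-o(1)$. For large $d$, it exceeds $d+d^{3/4}$ with probability at least $e^{-0.497d^2}$.

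Now condition on $D$. The probability that $B$ is not reached by time $s_n$ is at most $(1-e^{-0.497d^2})^{n/2}+o(1)$, which tends to zero. The first event excludes a visit to $A$ before $s_n$. This proves the claim about the committor.

Finally, draw $\theta$ uniformly. Run an algorithm that makes at most $J$ evaluations on the unperturbed drift $-x$. Each query lies in the cone $\{\theta\cdot y>|y|/2\}$ with probability at most $e^{-(d-1)/8}$, by the spherical cap bound. If no query does, the algorithm gives the same answer for $\beta^+$ and $\beta^-$ when run with the same random choices. For large $d$, it cannot then be correct for both. Hence $\frac23+\frac23\le1+Je^{-(d-1)/8}$, as claimed. ∎
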